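# On the role of polyhedrality in curvature-free second-order conditions for metric subregularity and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constraints given by finite unions of convex polyhedra, Gfrerer proved a second-order sufficient condition for metric subregularity and a second-order necessary optimality condition, both without a curvature term. We determine exactly for which closed sets $D\subset\mathbb R^d$ each of them remains true. The setting is that of finite dimensional problems with $C^2$ data, where the constraint $G(x)\in D$ may be accompanied by inequalities. For the normal cone mapping of a closed convex set $C$, the subregularity condition is valid at all points of the graph if and only if $C$ is locally polyhedral. The optimality condition is less rigid: it is valid at all points of a certain strictly convex planar set. However, if it is valid at all points of a closed convex set with nonempty interior in $\mathbb R^d$, then the proper faces of dimension at least $d-2$ are dense in the boundary. This bound is attained.

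**Key words.** Metric subregularity, second-order optimality conditions, polyhedral sets, curvature

**AMS subject classification.** 49J53, 90C46, 52A20

## 1 Introduction

Our subject is the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\in D,\quad g(x)\le 0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^n\to\mathbb R^l$ are of class $C^2$ and $D\subset\mathbb R^d$ is closed. We put $H:=(G,g)$, $\Omega:=D\times\mathbb R^l_-$ and $M(x):=H(x)-\Omega$. At a feasible point $\bar x$ we write $\bar\omega:=H(\bar x)$ and $A:=\nabla H(\bar x)$. A direction $u$ is *critical* if $\nabla f(\bar x)u\le0$ and $Au$ is tangent to $\Omega$ at $\bar\omega$.

Suppose that $D$ is *polyhedral*, that is, a finite union of convex polyhedra. Then the results of Gfrerer [8, Theorems 4 and 7] contain the following two statements. The directional notions in them are recalled in Section 2.

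**(SR)** Let $u\ne0$ and assume that
$$\langle\lambda,\nabla^2H(\bar x)(u,u)\rangle<0\quad\text{for all }0\neq\lambda\in N(\bar\omega;\Omega;Au)\text{ with }A^T\lambda=0. \tag{2}$$
Then $M$ is metrically subregular in direction $u$ at $(\bar x,0)$.

**(OC)** Let $\bar x$ be a local minimizer and let $u\ne0$ be critical. Then there is $0\ne(\lambda_0,\lambda)\in\mathbb R_+\times N(\bar\omega;\Omega;Au)$ with $\lambda_0\nabla f(\bar x)u=0$ and
$$\lambda_0\nabla f(\bar x)+A^T\lambda=0,\qquad \lambda_0\nabla^2f(\bar x)(u,u)+\langle\lambda,\nabla^2H(\bar x)(u,u)\rangle\ge0. \tag{3}$$
If $M$ is metrically subregular in direction $u$ at $(\bar x,0)$, one can take $\lambda_0=1$.

We ask how far the assumption of polyhedrality can be relaxed.

**Definition 1.** *Let $D\subset\mathbb R^d$ be closed and $\bar z\in D$. We call (SR), respectively (OC),* valid for $D$ at $\bar z$ *if it is true for all $n$ and $l$, all $C^2$ data $f,G,g$ and all feasible points $\bar x$ with $G(\bar x)=\bar z$.*

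The inequalities in (1) matter here. If $D$ is a smooth manifold and $l=0$, the multipliers in (2) form a subspace, and (2) reduces to a first-order condition.

**Example 1** (Equilibrium constraints)**.** A generalized equation $0\in F(p,y)+S(y)$ in the variables $x=(p,y)$ fits into (1) with $G(x)=(y,-F(p,y))$ and $D=\operatorname{gph}S$. Variational inequalities correspond to the normal cone mapping $S=N(\cdot\,;C)$ of a closed convex set $C$. They are covered by [8, Example 2] when $C$ is polyhedral.

For nonpolyhedral sets, second-order conditions usually carry an extra term that measures curvature. For convex sets this goes back to Kawasaki [12] and Cominetti [6]. The term can then be dropped if the second-order tangent set contains the origin, or under polyhedricity assumptions; see [5, 15]. Nonconvex sets are treated in [3, 4, 10, 13]. The necessary conditions of [10] involve either a lower generalized support function or multipliers from a convexified normal cone. Second-order conditions for subregularity with a convex constraint set are given in [7].

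Condition (2), imposed for all $u\neq0$, is known as SOSCMS [9]. It implies directional pseudo-normality [1, 2]. Benko, Červinka and Hoheisel [2] observed that this argument uses only a property of sequences of normals, which polyhedral sets have. Their observation is the closest predecessor of the sufficiency part of Theorem 1.

The present paper supplies converses. For an arbitrary closed set we characterize the validity of (SR) and of (OC) at a point by two geometric properties, called 2-concavity and 2-radiality (Theorems 1 and 3). We then determine how far from polyhedral such sets can be.

* For a convex set, (SR) is valid at a point exactly when the set agrees there with a polyhedral cone up to second order (Proposition 1).
* For $\operatorname{gph}N(\cdot\,;C)$, (SR) is valid everywhere exactly when $C$ is locally polyhedral (Theorem 2). Only closedness and convexity of $C\subset\mathbb R^m$ are assumed.
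* (OC) is valid everywhere for some strictly convex set in the plane. If it is valid everywhere for a closed convex set with nonempty interior in $\mathbb R^d$, then every open part of the boundary contains a convex set of dimension $d-2$, and this dimension is optimal (Theorem 4).

The last result depends on a requirement at *every* point. Curvature that vanishes almost everywhere is typical of convex bodies in every dimension [16] and does not prevent strict convexity.

We work in finite dimensions throughout, and we do not split off a polyhedral part of the constraints as is done in [8]. Section 2 collects the tools. Section 3 studies the two geometric properties, and Sections 4 and 5 apply them to (SR) and (OC).

Norms are Euclidean. For a closed convex set $C$, the metric projection is $P_C$. For a closed convex cone $K$, the polar is $K^\circ$ and $\operatorname{lin}K:=K\cap(-K)$.

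## 2 Directional metric subregularity and tools from variational analysis

The mapping $M$ is *metrically subregular in direction $u$* at $(\bar x,0)$ if there are $\kappa,\delta>0$ such that
$$\operatorname{dist}(x,M^{-1}(0))\le\kappa\operatorname{dist}(H(x),\Omega)$$
for all $x=\bar x+tu'$ with $0\le t<\delta$ and $\|u'-u\|<\delta$. It is *metrically subregular* if this estimate holds for all $x$ near $\bar x$. By compactness of the unit sphere, subregularity in all directions $u\neq0$ implies subregularity.

The contingent cone, the Fréchet normal cone and the limiting normal cone to a closed set $D$ at $z$ are denoted by $T(z;D)$, $\hat N(z;D)$ and $N(z;D)$. The *directional limiting normal cone* $N(z;D;w)$ consists of all limits of sequences
$$\lambda_k\in\hat N(z+t_kw_k;D),\qquad t_k\downarrow0,\quad w_k\to w.$$
Diagonal arguments show that this cone is closed and does not change when $\hat N$ is replaced by $N$. The directional normal cone to a product is contained in the product of the directional normal cones. For $\alpha\le0$ we have $N(0;\mathbb R_-;\alpha)=\{\mu\ge0\mid\mu\alpha=0\}$.

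We use the following known facts.

**(F1)** (Fritz John rule [14, Theorems 6.12, 6.14].) Let $f,H$ be $C^1$ and let $\Omega$ be closed. If $x$ is a local minimizer of $f$ on $H^{-1}(\Omega)$, then $\alpha\nabla f(x)+\nabla H(x)^T\lambda=0$ for some $0\ne(\alpha,\lambda)\in\mathbb R_+\times N(H(x);\Omega)$.

**(F2)** [14, Proposition 6.27.] If $D$ is closed and $w\in T(z;D)$, then $N(w;T(z;D))\subset N(z;D)$.

**(F3)** (Hoffman [11].) The distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the residual.

We call $D$ a *Lipschitz graph* if it is the image, under an affine isomorphism, of the graph of a locally Lipschitz mapping between Euclidean spaces. By Minty's parametrization [14, Theorem 12.15], graphs of maximal monotone multifunctions are of this type. In particular,
$$\operatorname{gph}N(\cdot\,;C)=\{(P_Cx,\,x-P_Cx)\mid x\in\mathbb R^m\}.$$
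For $y\in C$ we have $t^{-1}(P_C(y+th)-y)=P_{(C-y)/t}\,h\to P_{T(y;C)}h$ as $t\downarrow0$. Hence
$$T\big((y,0);\operatorname{gph}N(\cdot\,;C)\big)=\operatorname{gph}N\big(\cdot\,;T(y;C)\big). \tag{4}$$

## 3 Two relaxations of polyhedrality

**Definition 2.** *Let $D\subset\mathbb R^d$ be closed and $\bar z\in D$.*

1. *$D$ is* 2-concave *at $\bar z$ if*
$$\liminf_{k\to\infty}\frac{\langle\lambda,z_k-\bar z\rangle}{\|z_k-\bar z\|^2}\ge0 \tag{5}$$
*whenever $z_k\to\bar z$ in $D\setminus\{\bar z\}$ and $\hat N(z_k;D)\ni\lambda_k\to\lambda$.*

2. *$D$ is* 2-radial *at $\bar z$ if*
$$\liminf_{t\downarrow0}t^{-2}\operatorname{dist}(\bar z+tw,D)=0\quad\text{for all }w\in T(\bar z;D).$$

Note that (5) contains the limit $\lambda$ rather than $\lambda_k$. Again $\hat N$ may be replaced by $N$. The second property says that all outer second-order tangent sets in tangent directions contain the origin. Both properties are local and invariant under affine isomorphisms.

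**Lemma 1.** *Convex polyhedra and complements of open convex sets are 2-concave at all their points. Finite unions and finite products preserve 2-concavity.*

*Proof.* A convex polyhedron has finitely many normal cones. Hence $\lambda\in N(z_k;D)$ for large $k$, and $\langle\lambda,z_k-\bar z\rangle\ge0$.

Let $D$ be the complement of an open convex set $O$, and let $\lambda\ne0$. For large $k$, the point $z_k$ lies on the boundary of $O$. If $\nu\ne0$ is an outer normal to $\operatorname{cl}O$ at $z_k$, then $D$ contains the half-space $\{z\mid\langle\nu,z-z_k\rangle\ge0\}$. So $\lambda_k$ is a positive multiple of $-\nu$. In the limit, $\langle\lambda,z-\bar z\rangle\ge0$ on $\operatorname{cl}O$, which gives (5).

For a union, pass to a subsequence lying in one of the sets and note that $\lambda_k$ is a Fréchet normal to that set. For a product, apply (5) to each component. □

For convex sets and for Lipschitz graphs, 2-concavity at a single point already forces a finite structure.

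**Proposition 1.** *A closed convex set $D$ is 2-concave at $\bar z$ if and only if $T:=T(\bar z;D)$ is polyhedral and*
$$\operatorname{dist}(\bar z+w,D)=o(\|w\|^2)\quad\text{as }w\to0,\ w\in T. \tag{6}$$

*Proof.* Let $\bar z=0$. Assume that $D$ is 2-concave at $0$ and fix $\varepsilon>0$. For each unit vector $\lambda\in N(0;D)$ there is $\eta\in(0,\frac12]$ with the following property: if $\|z\|<\eta$ and $N(z;D)$ meets the open ball of radius $\eta$ about $\lambda$, then $\langle\lambda,z\rangle\ge-\varepsilon\|z\|^2$. Finitely many of these balls, with centers $\lambda^1,\dots,\lambda^r$, cover the unit vectors of $N(0;D)$. Since the normal cone mapping has closed graph, they also cover the unit vectors of $N(z;D)$ for all small $z$.

Put $K:=\{w\mid\langle\lambda^i,w\rangle\le0,\ i=1,\dots,r\}$, so that $T\subset K$. Let $w\in K\setminus D$ be small and let $z:=P_Dw$. Then $\|z\|\le\|w\|$, and $(w-z)/\|w-z\|$ lies in one of the balls, say the $i$th. Thus
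$$\tfrac12\|w-z\|\le\langle\lambda^i,w-z\rangle\le\varepsilon\|w\|^2.$$
This shows that $K=T$. Since $\varepsilon$ was arbitrary, it also proves (6).

Conversely, let $T$ be polyhedral and let (6) hold. Suppose that $z_k,\lambda_k,\lambda$ are as in Definition 2 and that $\delta_k:=-\langle\lambda,z_k\rangle\ge\varepsilon\|z_k\|^2$ for some $\varepsilon>0$. Since $z_k\in T$, (F3) gives $w_k\in T$ with $\langle\lambda,w_k\rangle=0$ and $\|w_k-z_k\|=O(\delta_k)$. By (6) there are $z_k'\in D$ with $\|z_k'-w_k\|=o(\|z_k\|^2)=o(\delta_k)$. We obtain the contradiction
$$0\ge\langle\lambda_k,z_k'-z_k\rangle=\delta_k+o(\delta_k).\qquad\square$$

**Proposition 2.** *If a Lipschitz graph $D$ is 2-concave at $\bar z$, then $T(\bar z;D)$ is polyhedral.*

*Proof.* Let $D=\operatorname{gph}\Phi$ and $\bar z=0$, and let $L$ be a Lipschitz constant of $\Phi$ near $0$. We claim that for every matrix $B$ there is $\eta>0$ such that $\|\Phi(x)-Bx\|\le\|x\|^2$ at all points of differentiability with $\|x\|<\eta$ and $\|\nabla\Phi(x)-B\|<\eta$.

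Otherwise there are $x_k\to0$ with $\nabla\Phi(x_k)\to B$ and $\|\Phi(x_k)-Bx_k\|>\|x_k\|^2$. We may assume that the normalized vectors $\Phi(x_k)-Bx_k$ converge to some $e$. The Fréchet normals $(\nabla\Phi(x_k)^Te,-e)$ at $z_k=(x_k,\Phi(x_k))$ then converge to $\lambda=(B^Te,-e)$, and $\langle\lambda,z_k\rangle\le-\frac12\|x_k\|^2$ for large $k$. This contradicts (5).

The matrices of norm at most $L$ form a compact set, and the points of differentiability are dense. Hence there are distinct matrices $B_1,\dots,B_r$ with
$$\min_i\|\Phi(x)-B_ix\|\le\|x\|^2\quad\text{for all small }x.$$
For fixed $w$, the continuous curve $t\mapsto\Phi(tw)/t$ approaches the finite set $\{B_1w,\dots,B_rw\}$ as $t\downarrow0$. It therefore converges to one element $\Psi(w)$ of this set. The mapping $\Psi$ is Lipschitz and $T(0;D)=\operatorname{gph}\Psi$.

For each pair $i\ne j$ choose a hyperplane containing $\ker(B_i-B_j)$. On an open cell of this arrangement the vectors $B_iw$ are distinct. By connectedness $\Psi$ equals a single $B_i$ on the cell, and hence on its closure. □

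We turn to 2-radial convex sets. Near a boundary point, a closed convex set with nonempty interior is, in suitable coordinates, the epigraph of a convex Lipschitz function $\varphi$ on an open convex set $U\subset\mathbb R^n$. For a nearby point below the graph, the distance to the epigraph is comparable to the vertical distance. Thus 2-radiality at all points of the graph is equivalent to
$$\liminf_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)-t\varphi'(x;v)}{t^2}=0\quad\text{for all }x\in U,\ v\in\mathbb R^n. \tag{7}$$
For $n=1$ this is compatible with strict convexity.

**Example 2.** Let $\phi_k$ be the piecewise linear interpolant of $s\mapsto s^2$ with nodes $2^{-k}\mathbb Z$, and put
$$\phi:=\sum_{k\ge0}2^{-k}\phi_k.$$
This function is finite, even and convex. It is strictly convex, because every open interval contains a kink of some $\phi_k$.

Fix $s$. For infinitely many $k$ the fractional part of $2^ks$ is at most $\frac12$. For such $k$ and $t=2^{-k-1}$, the functions $\phi_0,\dots,\phi_k$ are affine on $[s,s+t]$. For $j>k$, the slope of $\phi_j$ increases on this interval by at most $2t+2\cdot2^{-j}\le4t$. Consequently
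$$0\le\phi(s+t)-\phi(s)-t\phi'(s;1)\le4\cdot2^{-k}t^2.$$
Negative directions follow by symmetry. So $\phi$ satisfies (7), and $E:=\operatorname{epi}\phi$ is 2-radial at all its points.

No such function exists in two or more variables.

**Proposition 3.** *Let $\varphi$ be convex and Lipschitz on a nonempty open convex set $U\subset\mathbb R^n$, and assume (7). Then $\varphi$ is affine on some convex subset of $U$ of dimension $n-1$.*

The proof requires two lemmas. Let $L$ be the Lipschitz constant and put
$$p^+(x,v):=\varphi'(x;v),\qquad p^-(x,v):=-\varphi'(x;-v),\qquad J:=p^+-p^-\ge0.$$
The function $p^+$ is upper semicontinuous and $p^-$ is lower semicontinuous on $U\times\mathbb R^n$. Both are $L$-Lipschitz in $v$, and $p^+(x,v)\le p^-(x+tv,v)$ for $t>0$. The first lemma is a form of F. Riesz's rising sun argument.

**Lemma 2.** *Assume (7). Let $x+[-\rho,\rho]v\subset U$ and $c>0$, and suppose that $k(s):=p^-(x+sv,v)-cs$ satisfies $k(\rho)>k(-\rho)$. Let $\gamma$ be the largest minimizer of $k$ on $[-\rho,\rho]$, and put $z:=x+\gamma v$. Then $\gamma<\rho$, $J(z,v)>0$ and*
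$$p^-(z+tv,v)>p^-(z,v)+ct\qquad(0<t\le\rho-\gamma), \tag{8}$$
$$p^-(z-tv,v)\ge p^-(z,v)-ct\qquad(0\le t\le\rho+\gamma). \tag{9}$$
*In particular, if $J$ vanishes identically, then $\varphi$ is affine.*

*Proof.* The largest minimizer exists by lower semicontinuity, and it is not $\rho$. The inequalities (8) and (9) restate its definition. If $J(z,v)=0$, integration of (8) contradicts (7) at $(z,v)$. Finally, if $\varphi$ is not affine, the hypothesis on $k$ holds for some segment and some small $c$. □

For $0<a'\le a$ define
$$O(a',a):=\{(x,v)\mid x+[0,a]v\subset U,\ \ p^-(x+tv,v)-p^+(x,v)>t\ \text{ for all }t\in[a',a]\}.$$
This set is open, by semicontinuity and compactness of $[a',a]$. It consists of the pairs for which the slope grows at least linearly on the scales between $a'$ and $a$. The next lemma continues such growth to smaller scales.

**Lemma 3.** *Assume (7), and assume that $\varphi$ is not affine on any convex set of dimension $n-1$. Let $J(x_0,v_0)\ge10a>0$ and $x_0+[0,a]v_0\subset U$. Then for every neighborhood $W$ of $(x_0,v_0)$ there are $a'\in(0,a/2]$ and $(z,v)\in W\cap O(a',a)$ with $J(z,v)\ge10a'$.*

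*Proof.* Put $j:=J(x_0,v_0)$, and shrink $W$ so that $x+[0,a]v\subset U$ for $(x,v)\in W$. For small $\rho>0$ we have
$$p^-(x_0+\rho v_0,v_0)-p^+(x_0-\rho v_0,v_0)\ge j.$$
Moreover $p^+(x_0+\rho v_0,v_0)-p^-(x_0-\rho v_0,v_0)\to j$ as $\rho\downarrow0$. By semicontinuity we can therefore choose $\rho\in(0,a/4]$ and open neighborhoods $U_0$ of $x_0$ and $V_0$ of $v_0$ such that, for all $(x,v)\in U_0\times V_0$,
$$p^-(x+\rho v,v)-p^-(x-\rho v,v)-22\rho>0.9j, \tag{10}$$
$$p^+(x+\rho v,v)-p^-(x-\rho v,v)<1.1j. \tag{11}$$
We also arrange that $(x+sv,v)\in W$ for $|s|\le\rho$, and that $|J(\cdot,v)-J(\cdot,v_0)|\le0.1j$ on $U$.

Apply Lemma 2 with $c=11$ to obtain $\gamma=\gamma(x,v)$ and $z=z(x,v)$. By (10) and $k(\gamma)\le k(-\rho)$,
$$p^-(x+\rho v,v)-p^-(z,v)>0.9j. \tag{12}$$

Suppose that some $(x,v)\in U_0\times V_0$ satisfies
$$p^-(x+\rho v,v)-p^+(z,v)>a. \tag{13}$$
Put $a':=\min\{J(z,v)/10,\ \rho-\gamma\}\in(0,a/2]$ and let $t\in[a',a]$. If $t\ge\rho-\gamma$, then (13) gives $p^-(z+tv,v)-p^+(z,v)>a\ge t$. Otherwise $t\ge J(z,v)/10$, and (8) gives
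$$p^-(z+tv,v)-p^+(z,v)>11t-J(z,v)\ge t.$$
So $(z,v)$ has the required properties. It remains to derive a contradiction from the assumption that (13) fails throughout $U_0\times V_0$.

*Step 1: the large kinks form a hypersurface.* By (12) we now have $J(z(x,v),v)>0.8j$. The set
$$R:=\{z\in U\mid J(z,v_0)\ge0.7j\}$$
is closed in $U$ and contains $z(x,v)$. It contains no other point of the segment $x+[-\rho,\rho]v$, because two jumps of size at least $0.6j$ would violate (11). Hence the bounded function $\gamma$ has closed graph and is continuous on $U_0\times V_0$.

For $z\in R\cap U_0$ we have $\gamma(z,v)=0$, so (9) yields
$$p^-(z-tv,v)\ge p^-(z,v)-11t\qquad(z\in R\cap U_0,\ v\in V_0,\ 0\le t\le\rho). \tag{14}$$
It follows that $p^-(z,v)=\inf_{0<t\le\rho}\big(p^+(z-tv,v)+11t\big)$ on $R\cap U_0$. Thus $p^-(\cdot,v)$ is upper semicontinuous on $R\cap U_0$, and hence continuous there.

Choose open balls $U_1\subset U_0$ about $x_0$ and $V_1\subset V_0$ about $v_0$ with $z(U_1\times V_1)\subset U_0$. For fixed $v\in V_1$, the function $\pi(x):=p^-(z(x,v),v)$ is continuous on $U_1$.

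*Step 2: $\pi$ is constant.* Fix $x\in U_1$ and $h\in\mathbb R^n$. For small $t\ge0$ write
$$z_t:=z(x+th,v)=z_0+th+\beta(t)v,$$
and choose $\xi_t^\pm\in\partial\varphi(z_t)$ with $\langle\xi_t^\pm,v\rangle=p^\pm(z_t,v)$. By continuity of $\pi$, for small $t$,
$$\langle\xi_t^--\xi_0^+,v\rangle\le-j/2,\qquad\langle\xi_t^+-\xi_0^-,v\rangle\ge j/2.$$
By monotonicity of $\partial\varphi$, both differences have a nonnegative inner product with $th+\beta(t)v$. Therefore $|\beta(t)|\le4L\|h\|t/j$.

Let $\delta:=\limsup_{t\downarrow0}\beta(t)/t$ and $e:=h+\delta v$. Along a suitable sequence realizing this upper limit, $\xi_t^-$ converges to some $\xi\in\partial\varphi(z_0)$ with $\langle\xi,v\rangle=\pi(x)$. Monotonicity gives $\langle\xi-\xi',e\rangle\ge0$ for all $\xi'\in\partial\varphi(z_0)$, so $\langle\xi,e\rangle=\varphi'(z_0;e)$. By (7), the nonnegative function $\psi:=\varphi-\varphi(z_0)-\langle\xi,\cdot-z_0\rangle$ thus satisfies
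$$\liminf_{t\downarrow0}t^{-2}\psi(z_0+te)=0.$$

Fix $\varepsilon>0$. For small $t$ and $0\le s\le\varepsilon t$ we have
$$z_0+te-sv=z_t-\tau v,\qquad\tau:=\beta(t)-\delta t+s\le2\varepsilon t.$$
At this point $p^-(\cdot,v)\ge\pi(x+th)-22\varepsilon t$. This follows from (14) if $\tau\ge0$ and from convexity if $\tau<0$. Integrating over $s$ and using $\psi\ge0$, we get
$$\psi(z_0+te)\ge\varepsilon t\big(\pi(x+th)-\pi(x)-22\varepsilon t\big).$$
Since $\varepsilon$ is arbitrary, $\liminf_{t\downarrow0}t^{-1}(\pi(x+th)-\pi(x))\le0$.

A continuous function of one variable whose lower right Dini derivative is everywhere nonpositive is nonincreasing. Applying this in the directions $h$ and $-h$ shows that $\pi$ is constant on $U_1$.

*Step 3: a common subgradient.* By Step 2,
$$\varphi'(z;-v)=\varphi'(x_0;-v)\quad\text{for all }z\in R\cap U_1,\ v\in V_1.$$
Choose a point of $-V_1$ at which $\varphi'(x_0;\cdot)$ is differentiable, and let $\bar\xi$ be the gradient there. Since $\varphi'(z;\cdot)$ is the support function of $\partial\varphi(z)$, we have $\bar\xi\in\partial\varphi(z)$ for all $z\in R\cap U_1$.

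The set of minimizers of $\varphi-\langle\bar\xi,\cdot\rangle$ is convex and contains $z(x,v_0)$ for all $x$ near $x_0$. Its projection onto $v_0^\perp$ has interior points in $v_0^\perp$, so its dimension is at least $n-1$. As $\varphi$ is affine on this set, we have reached a contradiction. □

*Proof of Proposition 3.* Suppose the assertion is false. By Lemma 2 there are $(x_0,v_0)$ and $a_0>0$ with $J(x_0,v_0)\ge10a_0$ and $x_0+[0,a_0]v_0\subset U$. Let $W_0\subset U\times\mathbb R^n$ be a compact neighborhood of $(x_0,v_0)$.

Lemma 3 gives inductively numbers $0<a_{k+1}\le a_k/2$, pairs $(x_{k+1},v_{k+1})$ with $J(x_{k+1},v_{k+1})\ge10a_{k+1}$, and compact neighborhoods
$$W_{k+1}\subset W_k\cap O(a_{k+1},a_k)$$
of these pairs. A point $(x,v)\in\bigcap_kW_k$ satisfies $p^-(x+tv,v)-p^+(x,v)>t$ for all $t\in(0,a_0]$. Integration contradicts (7). □

## 4 The second-order condition for metric subregularity

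**Theorem 1.** *Let $D\subset\mathbb R^d$ be closed and $\bar z\in D$. The following statements are equivalent.*

*(a) $D$ is 2-concave at $\bar z$.*

*(b) (SR) is valid for $D$ at $\bar z$.*

*(c) Whenever $G$ is linear and surjective, $g$ is a single quadratic function, $\bar x$ is feasible with $G(\bar x)=\bar z$, and (2) holds for all $u\ne0$, the mapping $M$ is metrically subregular at $(\bar x,0)$.*

*Proof.* (a)⇒(b). We adapt the pseudo-normality argument of [1, 2]. By Lemma 1, $\Omega$ is 2-concave at $\bar\omega$. Put $\rho(x):=\operatorname{dist}(H(x),\Omega)$ and suppose that $M$ is not subregular in direction $u$. Then there are $x_k'=\bar x+t_ku_k'$ with $t_k\downarrow0$, $u_k'\to u$ and
$$k^2\rho(x_k')<\operatorname{dist}(x_k',M^{-1}(0))\le t_k\|u_k'\|.$$
Let $x_k$ minimize $\rho(x)+\frac1k\|x-x_k'\|$. Then $\|x_k-x_k'\|\le k\rho(x_k')$. Hence $x_k$ is infeasible, $(x_k-\bar x)/t_k\to u$ and $\rho(x_k)=o(t_k)$.

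Let $\omega_k\in\Omega$ be nearest to $H(x_k)$, and put
$$\lambda_k:=(H(x_k)-\omega_k)/\rho(x_k)\in\hat N(\omega_k;\Omega).$$
Since $x_k$ also minimizes $\|H(x)-\omega_k\|+\frac1k\|x-x_k'\|$, we have $\|\nabla H(x_k)^T\lambda_k\|\le\frac1k$. Moreover $(\omega_k-\bar\omega)/t_k\to Au$. Along a subsequence, $\lambda_k$ thus converges to a unit vector $\lambda\in N(\bar\omega;\Omega;Au)$ with $A^T\lambda=0$. For large $k$,
$$0<\langle\lambda,H(x_k)-\omega_k\rangle=\tfrac12t_k^2\langle\lambda,\nabla^2H(\bar x)(u,u)\rangle-\langle\lambda,\omega_k-\bar\omega\rangle+o(t_k^2).$$
Now (5) gives $\langle\lambda,\nabla^2H(\bar x)(u,u)\rangle\ge0$, so (2) fails.

(b)⇒(c) holds because subregularity in all directions implies subregularity.

(c)⇒(a). Suppose that (a) fails. Then there are $\varepsilon>0$ and $z_k,\lambda_k,\lambda$ as in Definition 2 with $\langle\lambda,z_k-\bar z\rangle\le-2\varepsilon\|z_k-\bar z\|^2$. In the variables $x=(z,s)\in\mathbb R^d\times\mathbb R$, consider at $\bar x=(\bar z,0)$ the system
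$$z\in D,\qquad g(z,s):=-\langle\lambda,z-\bar z\rangle-\varepsilon\|z-\bar z\|^2-s^2\le0. \tag{15}$$
Every nonzero multiplier in (2) has the form $(\mu\lambda,\mu)$ with $\mu>0$. Since $\nabla^2g$ is negative definite, (2) holds for all $u\ne0$.

Choose $s_k>0$ with $g(z_k,s_k)=0$. Then $s_k\to0$ and
$$\eta_k:=\|\nabla g(z_k,s_k)+(\lambda_k,0)\|\to0.$$
Assume that (15) is subregular with constant $\kappa$, and fix a large $k$. For small $\tau>0$, the point $x_\tau:=(z_k,s_k-\tau)$ has residual $r_\tau:=g(x_\tau)>0$. So there is a feasible point $x_\tau'=(z_\tau',s_\tau')$ with $\|x_\tau'-x_\tau\|\le\kappa r_\tau$. As $\tau\downarrow0$,
$$0\ge g(x_\tau')\ge r_\tau-\langle\lambda_k,z_\tau'-z_k\rangle-\kappa\eta_kr_\tau+o(r_\tau)\ge(1-\kappa\eta_k)r_\tau+o(r_\tau),$$
where the last step uses $\lambda_k\in\hat N(z_k;D)$. Hence $\kappa\eta_k\ge1$ for all large $k$, which is impossible. □

When $D=\operatorname{gph}S$ and $z=(y,y^*)$, the first constraint in (15) reads $0\in-y^*+S(y)$. It is satisfied at the points $x_\tau$. The counterexample therefore does not depend on whether one measures the residual of the generalized equation or the distance to the graph.

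By Propositions 1 and 2, (SR) fails for a convex set or a maximal monotone graph at every point where the contingent cone is not polyhedral. This includes the apex of a nonpolyhedral convex cone, although every tangent ray there lies in the set.

**Example 3.** The system $z_1\ge(z_2^2+z_3^2)^{1/2}$, $z_1-z_2-\|z\|^2\le0$ satisfies (2) at the origin for all $u\neq0$, by the same calculation as for (15). The point $z=t(1,\cos\theta,\sin\theta)$ with $1-\cos\theta=4t$ has residual $2t^2$. A feasible point $z'=z+O(t^2)$ would satisfy
$$8t^3+o(t^3)=(z_3')^2\le(z_1'+z_2')\|z'\|^2=4t^3+o(t^3).$$
So the system is not subregular.

A second test system will be used twice. For $w\in T(\bar z;D)$ and $\varepsilon>0$ consider
$$z\in D,\qquad\pm(z_i-\bar z_i-sw_i)-\varepsilon s^2\le0\quad(i=1,\dots,d) \tag{16}$$
at $(z,s)=(\bar z,0)$ in the direction $u=(w,1)$. A multiplier $(\nu,\mu^+,\mu^-)$ in (2) satisfies $\nu+\mu^+-\mu^-=0$ and $\mu^\pm\ge0$. If it is nonzero, its second-order term $-2\varepsilon\sum_i(\mu_i^++\mu_i^-)$ is negative. Thus (16) satisfies (2) in the direction $u$, for every closed set $D$.

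**Corollary 1.** *If $D$ is 2-concave at $\bar z$, then it is 2-radial at $\bar z$.*

*Proof.* Let $\bar z+t_kw_k\in D$ with $t_k\downarrow0$ and $w_k\to w$. The residual of (16) at $(\bar z+t_kw_k,t_k)$ is $o(t_k)$. By Theorem 1, (16) has solutions with $s=t_k+o(t_k)$. They satisfy $\operatorname{dist}(\bar z+sw,D)\le\varepsilon\sqrt d\,s^2$, and $\varepsilon>0$ is arbitrary. □

Proposition 1 leaves a little room beyond polyhedral sets. Let $D$ be the epigraph of the piecewise linear interpolant of $|s|^3$ with nodes $0$ and $\pm2^j$, $j\in\mathbb Z$. Then (SR) is valid at all points of $D$, although $D$ is not polyhedral near the origin. For variational inequalities there is no such room.

**Theorem 2.** *Let $C\subset\mathbb R^m$ be closed and convex, let $\bar y\in C$ and put $D:=\operatorname{gph}N(\cdot\,;C)$. The following statements are equivalent.*

*(a) (SR) is valid for $D$ at $(y,0)$ for all $y\in C$ near $\bar y$.*

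*(b) $C$ coincides with a convex polyhedron in a neighborhood of $\bar y$.*

*Consequently, (SR) is valid at all points of $D$ if and only if $C$ is locally polyhedral.*

*Proof.* Under (b), $D$ is locally polyhedral at each of its points $(y,y^*)$ with $y$ near $\bar y$. Lemma 1 and Theorem 1 show that (SR) is valid there. It remains to prove (a)⇒(b).

Let $\bar y=0$ and $T:=T(0;C)$. By Theorem 1, Proposition 2 and (4), the set $\operatorname{gph}N(\cdot\,;T)$ is polyhedral. Its projection $T$ is therefore a convex polyhedral cone. By Corollary 1, applied to tangent vectors of the form $(w,0)$, the set $C$ is 2-radial at all its points near $0$.

We show that $C$ and $T$ coincide near $0$. Otherwise there are arbitrarily small $x\in T\setminus C$. For such $x$ put $\xi:=x-P_Cx$, and let $Q$ be the set of maximizers of $\langle\xi,\cdot\rangle$ on $C$. Then $P_Cx\in Q$. If $0$ belonged to $Q$, we would have $\xi\in T^\circ$ and $0\ge\langle\xi,x\rangle=\|\xi\|^2$, which is false. So the point $y_0\in Q$ of least norm satisfies $0<\|y_0\|\le\|x\|$.

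Put $e:=y_0/\|y_0\|$, $\alpha(y):=\langle e,y-y_0\rangle$ and
$$\theta(y):=-\alpha(y)+\alpha(y)^2-\|y-y_0-\alpha(y)e\|^2.$$
Let $B$ be the closed ball about $y_0$ of radius $\min\{\frac12,\frac1{10}\|y_0\|\}$. On $Q\cap B$ we have $0\le\alpha\le\frac12$, so $\theta<0$ there except at $y_0$.

For $\eta>0$ let $y_\eta$ maximize $\chi:=\langle\xi,\cdot\rangle+\eta\theta$ over $C\cap B$. Comparison with $y_0$ gives
$$\eta\theta(y_\eta)\ge\langle\xi,y_0-y_\eta\rangle\ge0.$$
Every cluster point of $y_\eta$ as $\eta\downarrow0$ therefore lies in $Q\cap B$ and has $\theta\ge0$. Hence $y_\eta\to y_0$. Fix $\eta$ so that $y':=y_\eta$ is interior to $B$. Then $y'$ is a local maximizer of the quadratic function $\chi$ on $C$.

Let $T':=T(y';C)$ and $w\in\operatorname{lin}T'$. Then $\nabla\chi(y')w=0$, and by 2-radiality $C$ contains points $y'+t_kw+o(t_k^2)$ with $t_k\downarrow0$. It follows that $\nabla^2\chi(w,w)\le0$, that is, $2\langle e,w\rangle^2\le\|w\|^2$. Thus $\operatorname{dist}(e,\operatorname{lin}T')\ge1/\sqrt2$, and
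$$\operatorname{dist}(y',\operatorname{lin}T')\ge\big(\tfrac1{\sqrt2}-\tfrac1{10}\big)\|y_0\|\ge\tfrac12\|y'\|.$$
So there is a unit vector $\nu\perp\operatorname{lin}T'$ with $\langle\nu,y'\rangle\le-\frac12\|y'\|$.

We claim that $(\nu,0)\in N((y',0);D)$. Take $b_0$ in the relative interior of $(T')^\circ$. If $(a,b)\in\operatorname{gph}N(\cdot\,;T')$ is near $(0,b_0)$, then $\langle a,\cdot\rangle$ attains its maximum $0$ over $(T')^\circ$ at the relative interior point $b$. Hence it vanishes on $(T')^\circ$, and $a\in\operatorname{lin}T'$. Therefore $(\nu,0)$ is a Fréchet normal to $\operatorname{gph}N(\cdot\,;T')$ at $(0,b_0)$. The claim follows from (4) and (F2).

Letting $x\to0$, we obtain points $0\ne y_k'\to0$ and limiting normals $(\nu_k,0)$ at $(y_k',0)$. We may assume that $\nu_k\to\bar\nu$. Then $\langle\bar\nu,y_k'\rangle\le-\frac14\|y_k'\|$ for large $k$. This contradicts the 2-concavity of $D$ at $(0,0)$. □

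In (a), the single point $(\bar y,0)$ would not suffice. The graph for $C=\{y\mid y_2\ge y_1^4\}$ is the image of the graph for the half-plane $\{y_2\ge0\}$ under the diffeomorphism
$$(y,y^*)\mapsto(y_1,\ y_2+y_1^4,\ y_1^*-4y_1^3y_2^*,\ y_2^*).$$
This map agrees with the identity up to second order at the origin, and so preserves 2-concavity there.

## 5 Necessary optimality conditions

In [8] the optimality conditions are deduced from (SR). By Section 4, that route is closed for many of the sets we now want to cover. We use instead an existence result that holds for every closed set and does not assert subregularity.

**Lemma 4.** *Let $\Omega$ be any closed subset of a Euclidean space, let $H$ be $C^2$ with $\bar\omega=H(\bar x)\in\Omega$, and put $A=\nabla H(\bar x)$. Assume that (2) holds for some $u\ne0$, and that $\operatorname{dist}(\bar\omega+t_kAu,\Omega)=o(t_k^2)$ for some sequence $t_k\downarrow0$. Then for all large $k$ there are points $x_k=\bar x+t_ku+O(t_k^2)$ with $H(x_k)\in\Omega$.*

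*Proof.* Put $q:=\frac12\nabla^2H(\bar x)(u,u)$. By (2) and compactness, there is $\eta>0$ such that no unit vector $\lambda\in N(\bar\omega;\Omega;Au)$ satisfies
$$\langle\lambda,q\rangle\ge0,\qquad\|A^T\lambda\|\le2\sqrt\eta\,\|q\|. \tag{17}$$
Choose $\omega_k=\bar\omega+t_kAu+o(t_k^2)$ in $\Omega$, and define
$$\Omega_k:=t_k^{-2}(\Omega-\omega_k),\qquad r_k(v):=t_k^{-2}\big(H(\bar x+t_ku+t_k^2v)-\omega_k\big)-Av.$$
Then $r_k\to q$ and $\nabla r_k\to0$ uniformly on bounded sets. Consider the problem
$$\text{maximize } s-\eta\|v\|^2\quad\text{subject to}\quad Av+s\,r_k(v)\in\Omega_k,\quad s\le1.$$
The point $(0,0)$ is feasible, and the feasible points with nonnegative value form a compact set. So there is a solution $(v_k,s_k)$ with $0\le\eta\|v_k\|^2\le s_k\le1$. If $s_k=1$, then $x_k:=\bar x+t_ku+t_k^2v_k$ is as required.

Suppose that $s_k<1$ for infinitely many $k$. For these $k$, (F1) gives $\alpha_k\ge0$ and $\lambda_k\in N(Av_k+s_kr_k(v_k);\Omega_k)$, not both zero, with
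$$2\alpha_k\eta v_k+(A+s_k\nabla r_k(v_k))^T\lambda_k=0,\qquad\alpha_k=\langle\lambda_k,r_k(v_k)\rangle.$$
Hence $\lambda_k\ne0$, and we may take $\|\lambda_k\|=1$. Each $\lambda_k$ is a limiting normal to $\Omega$ at a point $\bar\omega+t_kAu+O(t_k^2)$. A cluster point $\lambda$ therefore belongs to $N(\bar\omega;\Omega;Au)$ and satisfies (17), a contradiction. □

**Theorem 3.** *Let $D\subset\mathbb R^d$ be closed and $\bar z\in D$. Then (OC) is valid for $D$ at $\bar z$ if and only if $D$ is 2-radial at $\bar z$. If it is not valid, multipliers satisfying (3) already fail to exist for a problem with linear $f$ and $G$ and quadratic $g$.*

*Proof.* Let $D$ be 2-radial at $\bar z$, let $\bar x$ be a local minimizer and let $u\ne0$ be critical. Since $\mathbb R^l_-$ is polyhedral, there is a sequence $t_k\downarrow0$ with $\operatorname{dist}(\bar\omega+t_kAu,\Omega)=o(t_k^2)$. Following [8, Proposition 3], we add a cubic term to the objective. The system
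$$f(x)-f(\bar x)+\|x-\bar x\|^3\le0,\qquad H(x)\in\Omega$$
has no solution near $\bar x$ other than $\bar x$. By Lemma 4, applied with the set $\mathbb R_-\times\Omega$, this system violates (2) in the direction $u$. This is the first assertion of (OC).

Now let $M$ be subregular in direction $u$. Comparing $x$ with a nearest feasible point, we find $c>0$ such that
$$f(x)+c\max_i|H_i(x)-\omega_i|\ge f(\bar x)$$
for all $\omega\in\Omega$ and all $x=\bar x+tu'$ with $t\ge0$ small and $u'$ near $u$. Consider the system
$$f(x)-f(\bar x)+c\rho+\|x-\bar x\|^3\le0,\qquad\pm(H_i(x)-\omega_i)-\rho\le0\ \text{ for all }i,\qquad\omega\in\Omega$$
in the variables $(x,\omega,\rho)$. For large $k$ it has no solutions of the form $(\bar x,\bar\omega,0)+t_k(u,Au,0)+O(t_k^2)$. By Lemma 4 it violates (2) in the direction $(u,Au,0)$. So there is a nonzero multiplier $(\lambda_0,\mu^+,\mu^-,\lambda)$ with $\lambda_0\ge0$, $\mu^\pm\ge0$, $\lambda_0\nabla f(\bar x)u=0$, $\lambda\in N(\bar\omega;\Omega;Au)$ and
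$$\lambda=\mu^+-\mu^-,\qquad c\lambda_0=\sum_i(\mu_i^++\mu_i^-),$$
such that (3) holds. If $\lambda_0$ were zero, the whole multiplier would vanish. Hence we can normalize to $\lambda_0=1$.

Conversely, suppose that $D$ is not 2-radial at $\bar z$. Then there are $w\in T(\bar z;D)$ and $\varepsilon>0$ such that (16) has no solution with small $s>0$. So $(\bar z,0)$ is a local minimizer of $f(z,s):=-s$ subject to (16). The direction $u=(w,1)$ is critical with $\nabla f(\bar z,0)u=-1$, which forces $\lambda_0=0$. Since (16) satisfies (2) in this direction, no nonzero multiplier satisfies (3). □

For instance, (OC) is valid at the apex of every closed cone, including the cone of Example 3. For convex sets we can now compare the two conditions.

**Theorem 4.** *Let $D\subset\mathbb R^d$, $d\ge2$, be closed and convex with nonempty interior, and let $\Gamma$ be a nonempty relatively open subset of its boundary.*

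1. *If (SR) is valid at all points of $\Gamma$, then $\Gamma$ contains a convex set of dimension $d-1$.*
2. *If (OC) is valid at all points of $\Gamma$, then $\Gamma$ contains a convex set of dimension $d-2$.*
3. *For every $d\ge2$ there is such a set $D\ne\mathbb R^d$ for which (OC) is valid everywhere and whose boundary contains no convex set of dimension $d-1$.*

*In particular, among closed convex sets with nonempty interior and nonempty boundary in $\mathbb R^d$, $d\ge2$, a strictly convex one for which (OC) is valid everywhere exists if and only if $d=2$.*

*Proof.* Represent a part of $\Gamma$ as the graph of a convex Lipschitz function $\varphi$ on an open ball $U\subset\mathbb R^{d-1}$. In both of the first two statements $\varphi$ satisfies (7), by Theorems 1 and 3 and Corollary 1. Statement 2 now follows from Proposition 3.

For statement 1, Proposition 1 shows that
$$\varphi(x+h)-\varphi(x)-\nabla\varphi(x)h=o(\|h\|^2)$$
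at every point $x$ of differentiability. These points form a dense $G_\delta$ set. Let $U'$ be an open ball with closure in $U$. The sets
$$\{x\in U'\mid\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le\|h\|^2\ \text{ for }\|h\|\le1/j\},\qquad j\text{ large},$$
are closed in $U'$ and cover a residual subset of it. By Baire's theorem one of them contains an open ball. On this ball $J$ vanishes, so $\varphi$ is affine there by Lemma 2.

For statement 3, take $D=E\times\mathbb R^{d-2}$ with the set $E$ of Example 2 and apply Theorem 3. □

Unlike the validity of (SR), the validity of (OC) is not preserved by products.

**Corollary 2.** *(OC) is valid at every point of the set $E$ of Example 2, but not at every point of $E\times E$.*

*Proof.* If $E\times E$ were 2-radial everywhere, the strictly convex function $\phi(s_1)+\phi(s_2)$ would satisfy (7). This contradicts Proposition 3. □

Finally, for semialgebraic convex sets and Lipschitz graphs the difference between the two conditions disappears.

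**Corollary 3.** *Let $D$ be closed and semialgebraic, and assume that it is convex or a Lipschitz graph. Then the following statements are equivalent: $D$ is polyhedral; (SR) is valid at all points of $D$; (OC) is valid at all points of $D$.*

*Proof.* By Lemma 1, Corollary 1 and Theorems 1 and 3, it suffices to show that $D$ is polyhedral if it is 2-radial everywhere. We use that a semialgebraic set is a finite union of connected $C^2$ manifolds, and that a semialgebraic mapping is $C^2$ on a dense open set with finitely many components.

If $D=\operatorname{gph}\Phi$, then 2-radiality forces $\nabla^2\Phi=0$ on each of these components. So $\Phi$ is a continuous selection of finitely many affine mappings. The argument at the end of the proof of Proposition 2 shows that its graph is polyhedral.

If $D$ is convex, we may assume that it has interior points. Finitely many connected $C^2$ hypersurfaces then have dense union in its boundary. By (7), each of them lies in a supporting hyperplane. These hyperplanes cover the boundary, so $D$ is the intersection of the corresponding half-spaces. □
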